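# Zero-Mean Noise Is as Strong as Any Controller for Exponential Stabilization of GANs and Other Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Brownian Motion Controller (BMC) stabilizes Dirac-GANs by perturbing both players with zero-mean noise. The classical theorems behind it also need noise in every coordinate. We determine what such noise can do when it acts on only part of the state, such as the discriminator. For every locally Lipschitz system that is differentiable at its equilibrium, we prove that if any controller on the chosen coordinates achieves exponential stability, then so does a smooth, time-invariant, memoryless Itô noise with no drift term. The noise gives almost sure convergence from *every* state that can be steered to the equilibrium, at *every* rate below the optimal one. It succeeds even on systems that no continuous feedback stabilizes. The key step is that the Lyapunov condition for noise, unlike the one for feedback, survives the smoothing of a minimum. We deduce an exact criterion for general GANs, and give an explicit controller for feature-matching WGANs that does not use the equilibrium.

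## 1. Introduction

**Table 1.** Guarantees of several stabilization methods.

| Method | Acts on | Zero mean | Systems | Basin |
|---|---|---|---|---|
| Gradient penalty (Mescheder et al., 2018) | discriminator | no | realizable GANs | local |
| Controlled-Minimax (Luo et al., 2026) | both players | no | minimax problems | local |
| Mao (1994); Appleby et al. (2008) | all coordinates | yes | nonlinear ODEs | global |
| BMC (Luo et al., 2023) | both players | yes | Dirac-GANs | global |
| **This paper** | **any chosen coordinates** | **yes** | **all exponentially stabilizable ones** | **largest possible** |

Generative adversarial networks (GANs) (Goodfellow et al., 2014) train a generator against a discriminator. The resulting gradient dynamics can cycle or diverge, and control theory offers a systematic way to repair them.

Luo et al. (2023) proposed a repair that adds no bias to the gradients. Their BMC is pure multiplicative noise, and they show that it makes Dirac-GANs converge globally and exponentially. Their analysis perturbs both players in proportion to their distance from the equilibrium. In a general GAN the generator's equilibrium is unknown, so their implementation uses noisy penalties on the discriminator's output. These penalties are at least quadratic in that output. To first order, the implemented noise therefore acts on the discriminator only.

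This leaves a basic question about stabilization by noise:

> *Which systems can be stabilized by zero-mean noise that acts on only part of the state?*

The classical argument does not apply. It uses noise along the state vector, whose Itô correction shrinks all coordinates at once. A generator that receives no noise has no such correction. It must be led to equilibrium by the discriminator, and zero-mean noise cannot push the discriminator in any preferred direction.

We show that, for exponential stability, this restriction costs nothing in basin or rate. Noise cannot choose where the discriminator goes, but its intensity chooses where the discriminator spends its time, and the generator responds only to that. Our results are as follows.

1. Any controller is limited by the set of states that can be steered to equilibrium and by the uncontrollable eigenvalues of the linearization. One smooth noise controller attains the first limit and comes arbitrarily close to the second (Theorem 5.1). No convexity or growth condition is needed.
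2. When no exponential rate is available, noise still stabilizes if states near the equilibrium can be steered with small total effort (Theorem 5.3). This covers nonholonomic systems. An example shows that the effort condition cannot be dropped.
3. For a realizable GAN, noise on the discriminator gives exponential stability exactly when the discriminator detects every first-order change of the generator at equilibrium (Corollary 6.1). For feature-matching WGANs we give an explicit controller (Theorem 6.2).

## 2. Related Work

**Stabilizing GANs with Regularization and Control.** Nagarajan and Kolter (2017), Mescheder et al. (2018), Xu et al. (2020) and Luo et al. (2026) prove local stability of regularized or controlled training. Their modifications change the drift. The global theorem of Luo et al. (2023) concerns the two-parameter Dirac-GAN with noise on both parameters.

**Stabilization by Noise.** The subject goes back to Khasminskii (2012). Arnold et al. (1983) showed that Stratonovich noise can stabilize a linear system exactly when its trace is negative. Mao (1994), Appleby et al. (2008) and Wu and Hu (2009) treat nonlinear systems with Itô noise on the whole state. The closest results with restricted noise concern special systems: linear equations in companion form (Kao and Wihstutz, 1994), and the Navier–Stokes equation near a steady state (Barbu and Da Prato, 2011). Zhang et al. (2022) learn noise controllers numerically, including one that acts on a single node of a network. We know of no earlier necessary and sufficient condition for nonlinear systems with noise in prescribed coordinates.

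**Controllability and Feedback.** A controllable system may have no continuous stabilizing feedback (Sontag and Sussmann, 1980; Brockett, 1983), although discontinuous feedback suffices (Clarke et al., 1997). Feedback combined with noise can avoid such obstructions (Nishimura et al., 2011; Elamvazhuthi, 2026). Our controllers have no drift term at all.

**Lyapunov Constructions.** We pass from a Lyapunov function to a controller as in Artstein (1983) and Florchinger (1995). Bardi and Cesaroni (2005) study nonsmooth second-order Lyapunov conditions. Building a global object from tubes around trajectories, and using minima of smooth functions, are ideas from Ancona and Bressan (1999) and Rifford (2002). Our main new step is the smoothing in Lemma A.2. Its use of a lattice is suggested by the Markov chain approximations of Kushner and Dupuis (2001).

## 3. Formulating GANs' Training as a Control System

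Let the generator $G_\theta$ and the discriminator $D_\phi$ have parameters $\theta\in\mathbb R^n$ and $\phi\in\mathbb R^m$. The players maximize

$$L_D=\mathbb E_{\xi\sim p_{\rm data}}h_1(D_\phi(\xi))+\mathbb E_z h_2(D_\phi(G_\theta(z))),\qquad L_G=\mathbb E_z h_3(D_\phi(G_\theta(z))).$$

Put $F=\nabla_\theta L_G$ and $H=\nabla_\phi L_D$. With an input $u$ on the discriminator, training follows

$$\dot\theta=F(\theta,\phi),\qquad \dot\phi=H(\theta,\phi)+u. \tag{1}$$

Until Section 6, $F$ and $H$ are arbitrary, and $\phi$ simply denotes the coordinates that receive the input. After a linear change of variables, this covers every system with a constant input matrix. Write $x=(\theta,\phi)\in\mathbb R^d$, $f=(F,H)$ and $\partial_l=\partial/\partial\phi_l$. Let $\mathbb B_r$ be the open ball of radius $r$ about the origin. The following assumption is in force throughout.

**Assumption 3.1.** The field $f$ is locally Lipschitz, $f(0)=0$, and $f$ is differentiable at $0$.

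**Definition 3.2 (steerable set).** A *path* is a continuous, piecewise $C^1$ curve $\bar x=(\bar\theta,\bar\phi)$ on an interval $[0,T]$, $T>0$, with $\dot{\bar\theta}=F(\bar x)$. Its input is $\bar u=\dot{\bar\phi}-H(\bar x)$, and its *size* is

$$\max_t|\bar x(t)|+\int_0^T\|\bar u(t)\|_1\,dt.$$

The *steerable set* $\mathcal R$ consists of the states from which, for every $r>0$, some path ends in $\mathbb B_r$.

**Definition 3.3 (rate limit).** Let $A_1=\partial_\theta F(0)$ and $A_2=\partial_\phi F(0)$. A number $\nu\in\mathbb C$ is *uncontrollable* if $vA_1=\nu v$ and $vA_2=0$ for some nonzero complex row vector $v$. Set

$$\lambda_*=\min\{-\operatorname{Re}\nu:\ \nu\text{ is uncontrollable}\},\qquad \min\emptyset=+\infty.$$

The condition $\lambda_*>0$ is the Hautus test for stabilizability. Neither $\mathcal R$ nor $\lambda_*$ depends on $H$.

## 4. Brownian Motion Controller on Part of the State

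### 4.1 Preliminary

We compare noise with a very broad class of controllers.

**Definition 4.1.** A *controller* assigns to each initial state $x$ a continuous random process $X=(\theta,\phi)$ with $X(0)=x$ and $\dot\theta=F(X)$. A *noise controller* is one given by an Itô equation

$$d\theta=F(X)\,dt,\qquad d\phi=H(X)\,dt+\sigma(X)\,dB,\qquad \sigma(0)=0, \tag{2}$$

where $B$ is a standard multidimensional Brownian motion.

The first notion includes open-loop inputs and feedback that is discontinuous, time-varying, randomized or dependent on the past.

**Definition 4.2.** Let $\mathcal O$ be an open neighborhood of $0$. Suppose that for each $x\in\mathcal O$ the process exists for all time and $X(t)\to0$ a.s. The origin is

1. *asymptotically stable on $\mathcal O$* if $\mathbb P(\sup_t|X(t)|>\varepsilon)\to0$ as $x\to0$, for each $\varepsilon>0$;
2. *exponentially stable on $\mathcal O$ with rate $\lambda>0$* if $\sup_t e^{\lambda t}|X(t)|<\infty$ a.s. for each $x\in\mathcal O$, and for each $\varepsilon>0$ there are $\alpha,\delta>0$ with
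$$\mathbb P\big(|X(t)|\le\alpha|x|e^{-\lambda t}\text{ for all }t\big)\ge1-\varepsilon\quad\text{whenever }|x|\le\delta.$$

Stability is *global* when $\mathcal O=\mathbb R^d$. Section 7.3 explains why $\varepsilon=0$ cannot be required of noise.

### 4.2 Brownian Motion Controller

Like the original BMC, our controller has two terms. On coordinate $l=1,\dots,m$ it is

$$u_l=\varrho\,\chi(X)\,(\phi-K\theta)_l\,\dot B_{1,l}+g_l(X)\,\dot B_{2,l}. \tag{3}$$

The Brownian motions are independent, $K$ is a matrix, $\chi$ is a cutoff equal to $1$ near the origin, and $g_l$ vanishes near the origin. The first term sets the rate. The second brings the state to a neighborhood of the origin.

Independent noises with variances $a_l(x)$ give the differential operator

$$\mathcal LU=f\cdot\nabla U+\tfrac12\sum_l a_l\,\partial_l^2U.$$

Some choice of $a_l\ge0$ makes $\mathcal LU(x)$ negative exactly when the following condition holds.

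**Definition 4.3.** A smooth function $U$ is *admissible at $x$* if

$$f(x)\cdot\nabla U(x)<0\qquad\text{or}\qquad \partial_l^2U(x)<0\ \text{ for some }l.$$

## 5. Stability Analysis for General Systems

### 5.1 Noise Attains the Optimal Basin and Rate

**Theorem 5.1.** (Proof in Appendix B)

**(a)** If any controller makes the origin exponentially stable on $\mathcal O$ with rate $\lambda$, then $\mathcal O\subset\mathcal R$ and $\lambda\le\lambda_*$.

**(b)** Let $0<\lambda<\lambda_*$ and $0<p<1$. Then $\mathcal R$ is open, and there is a noise controller (3), with $C^\infty$ coefficients on $\mathcal R$, that has the following properties. From every $x\in\mathcal R$, equation (2) has a unique solution, which exists for all time and stays in $\mathcal R$. The origin is exponentially stable on $\mathcal R$ with rate $\lambda$. Moreover, there are $C,r>0$ such that

$$\mathbb P\Big(\sup_{t\ge0}e^{\lambda t}|X(t)|>\alpha|x|\Big)\le C\alpha^{-p}\qquad\text{whenever }\alpha\ge1,\ \alpha|x|\le r. \tag{4}$$

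In particular, the following are equivalent:

- some controller gives global exponential stability;
- a smooth noise controller gives global exponential stability;
- $\mathcal R=\mathbb R^d$ and $\lambda_*>0$.

The theorem allows $m=1$, so noise in a single parameter can stabilize a system of any dimension. When $f$ is linear, the proof shows that we can take $\chi\equiv1$ and $g_l\equiv0$, and that (4) holds without the restriction $\alpha|x|\le r$.

The global part of the proof surrounds each steering path by a family of functions that are concave in $\phi_l$ away from the path. The minimum of these functions is a nonsmooth Lyapunov function. For feedback control such a minimum cannot in general be smoothed, and this is why discontinuous feedback is needed. For noise it can. We interpolate it on a fine lattice in $\phi$, so that the result is strictly concave in some coordinate except very near lattice points. At a lattice point where concavity fails, all the functions attaining the minimum decrease along $f$, and so does their average.

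### 5.2 Stability without an Exponential Rate

**Assumption 5.2.** For every $\varepsilon>0$ there is $\delta>0$ such that, for all $|x|\le\delta$ and all $r>0$, some path of size at most $\varepsilon$ leads from $x$ into $\mathbb B_r$.

**Theorem 5.3.** (Proof in Appendix C) Under Assumption 5.2, $\mathcal R$ is open, and there is a noise controller $u_l=g_l(X)\dot B_l$, with $g_l$ smooth on $\mathcal R\setminus\{0\}$, that makes the origin asymptotically stable on $\mathcal R$. Here the solution is kept at the origin if it reaches it.

## 6. Stabilizing General GANs with Noise on the Discriminator

Suppose that the losses are smooth and may be differentiated under the expectations. Suppose also that $h_1'(0)+h_2'(0)=0$ and $h_3'(0)\ne0$. Let $(\theta^*,\phi^*)$ be a *realizable equilibrium*: $G_{\theta^*}$ generates $p_{\rm data}$ and $D_{\phi^*}\equiv0$. Define the mean tangent features and their Jacobian by

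$$\mu(\theta)=\mathbb E_z\nabla_\phi D_{\phi^*}(G_\theta(z)),\qquad J(\theta)=\partial_\theta\mu(\theta)\in\mathbb R^{m\times n}.$$

**Corollary 6.1.** (Proof in Appendix D) If $J(\theta^*)$ is not injective, no controller on the discriminator makes $(\theta^*,\phi^*)$ exponentially stable. If it is injective, then for every $\lambda>0$ a smooth noise controller on the discriminator does so on $\mathcal R$ with rate $\lambda$. In that case $\mathcal R$ contains every $(\theta,\phi)$ for which $\theta$ lies in the connected component of $\theta^*$ in $\{\theta:J(\theta)\text{ is injective}\}$.

Thus, if $J$ is injective everywhere, training converges almost surely to the data distribution from every initialization, whatever spurious equilibria the uncontrolled dynamics have.

This controller depends on the model and on the target. Under a gradient-domination condition there is an explicit one that does not use the target. Consider the WGAN with discriminator $D_\phi=\langle\phi,\Psi\rangle$, where $\Psi$ is a fixed feature map. Then $\mu(\theta)=\mathbb E_z\Psi(G_\theta(z))$, and

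$$F=J(\theta)^\top\phi,\qquad H=e(\theta):=\mathbb E_{p_{\rm data}}\Psi-\mu(\theta).$$

**Theorem 6.2.** (Proof in Appendix D) Suppose that $\mu$ is $C^2$, $J$ is bounded, and $|J^\top e|^2\ge\kappa|e|^2$ everywhere for some $\kappa>0$. Let $\tau>0$ and $0<\lambda<\tau\kappa$. For all sufficiently large $\varrho$, the controller

$$u_l=\varrho\,(\phi_l-\tau\,\partial_lL_D)\,\dot B_l \tag{5}$$

makes training converge almost surely, from every initialization, to a Nash equilibrium $(\theta_\infty,0)$ with $e(\theta_\infty)=0$. The distance to this equilibrium is almost surely $O(e^{-\lambda t})$.

In (5), each discriminator weight reads only its own value and its own gradient. The generator may be nonlinear and the equilibria need not be isolated. Dirac-WGAN is the case $\mu(\theta)=\theta$.

## 7. Evaluation on Examples

### 7.1 Noise Succeeds Where Continuous Feedback Fails

**A global obstruction.** Take $n=m=1$, $H=0$ and

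$$F(\theta,\phi)=(1-\phi)\,\theta\,(\theta-1+\phi^2).$$

Here $\lambda_*=1$. Holding $\phi=2$ drives every $\theta\ge0$ to zero, and holding $\phi=0$ does the same for $\theta\le0$. Since $\phi$ can be moved arbitrarily fast, $\mathcal R=\mathbb R^2$. By Theorem 5.1, smooth noise gives global exponential stability.

No continuous feedback $u=k(\theta,\phi)$ makes all solutions converge. Since $F=0$ on the line $\phi=1$, the feedback cannot vanish on that line, so it has constant sign there. If the sign is positive, no solution crosses the line from above. If it is negative, solutions starting at $(2,0)$ stay in $\{\phi<1,\ \theta\ge2\}$.

**A local obstruction.** Let $F=\sum_l\phi_lY_l(\theta)$, where the smooth fields $Y_l$ and their iterated Lie brackets span $\mathbb R^n$ at every point. By the Chow–Rashevskii and ball–box theorems (Montgomery, 2002, Chapter 2), every $\theta$ is joined to $0$ by finitely many arcs of the fields $\pm Y_l$. As $\theta\to0$, the number of arcs can be kept bounded while their durations tend to zero.

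Traverse each arc in unit time with $\phi$ constant, and replace the jumps of $\phi$ by steep ramps. This verifies Assumption 5.2 and shows that $\mathcal R=\mathbb R^d$. So noise stabilizes the system globally. If $m<n$ and the vectors $Y_l(0)$ are independent, the condition of Brockett (1983) excludes continuous feedback even locally.

### 7.2 The Effort Condition Cannot Be Dropped

Take $n=2$, $m=1$, $H=0$ and

$$F(\theta,\phi)=(-\theta_2,\theta_1)-\phi\,\theta_1\,\theta.$$

The feedback $u=\theta_1|\theta|^2-\phi$ gives $\frac{d}{dt}|x|^2=-2\phi^2$. By LaSalle's principle it stabilizes the origin globally.

No zero-mean noise does so, even with memory. In polar coordinates $\theta=r(\cos\beta,\sin\beta)$ we have $\dot\beta=1$ and $\frac d{dt}(1/r)=\phi\cos\beta$. Hence

$$\frac1{r(t)}=\frac1{r(0)}+\big[\phi\sin\beta\big]_0^t-\int_0^t\sin\beta\,d\phi.$$

Let $\phi$ be any continuous local martingale. Almost surely on the event that $\phi$ converges, its quadratic variation is finite, so the right side is bounded. Thus $\mathbb P(X(t)\to0)=0$ whenever $\theta(0)\ne0$. The equivalence in Theorem 5.1 is therefore false for asymptotic stability.

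### 7.3 Heavy-Tailed Overshoot Is Unavoidable

Let $f(x)=Ax$, and take $x$ with $e^{At}x\not\to0$, as in Dirac-WGAN. Suppose a local martingale input gives $X(t)\to0$ a.s. Then $\mathbb E\sup_t|X(t)|=\infty$.

Otherwise the input would be a true martingale, so $\mathbb EX(t)=e^{At}x$, which contradicts dominated convergence. Hence the overshoot has no deterministic bound, and the unrestricted form of (4) fails for every $p>1$.

## 8. Conclusion and Discussion

On any chosen set of coordinates, zero-mean noise achieves the same basin and the same supremum of exponential rates as arbitrary control. For GANs, any method that gives exponential stability by acting on the discriminator can be replaced by unbiased noise on the discriminator. The price is a heavy-tailed transient.

**Possible Future Directions.** Our results are in continuous time and use the Itô integral. The general controller is an existence result, and we do not bound its intensity or the cost of computing it. Such bounds would be needed for a useful discretization. Assumption 5.2 is sufficient for asymptotic stabilization by noise, and we leave an exact criterion open.

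## References

- Ancona, F. and Bressan, A. Patchy vector fields and asymptotic stabilization. *ESAIM: COCV*, 4, 1999.
- Appleby, J., Mao, X., and Rodkina, A. Stabilization and destabilization of nonlinear differential equations by noise. *IEEE Trans. Automat. Control*, 53, 2008.
- Arnold, L., Crauel, H., and Wihstutz, V. Stabilization of linear systems by noise. *SIAM J. Control Optim.*, 21, 1983.
- Artstein, Z. Stabilization with relaxed controls. *Nonlinear Anal.*, 7, 1983.
- Barbu, V. and Da Prato, G. Internal stabilization by noise of the Navier–Stokes equation. *SIAM J. Control Optim.*, 49, 2011.
- Bardi, M. and Cesaroni, A. Almost sure stabilizability of controlled degenerate diffusions. *SIAM J. Control Optim.*, 44, 2005.
- Brockett, R. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, 1983.
- Clarke, F., Ledyaev, Y., Sontag, E., and Subbotin, A. Asymptotic controllability implies feedback stabilization. *IEEE Trans. Automat. Control*, 42, 1997.
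- Elamvazhuthi, K. Noise-induced navigation in non-convex domains and compact manifolds. arXiv:2610.10949, 2026.
- Florchinger, P. Lyapunov-like techniques for stochastic stability. *SIAM J. Control Optim.*, 33, 1995.
- Goodfellow, I. et al. Generative adversarial nets. *NeurIPS*, 2014.
- Kao, J. and Wihstutz, V. Stabilization of companion form systems by mean zero noise. *Stochastics Stochastics Rep.*, 49, 1994.
- Khasminskii, R. *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.
- Kushner, H. and Dupuis, P. *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed. Springer, 2001.
- Luo, T., Zhu, Z., Chen, J., and Zhu, J. Stabilizing GANs' training with Brownian motion controller. *ICML*, 2023. arXiv:2306.10468.
- Luo, T., Chen, J., and Zhu, J. Controlled-Minimax: Stabilizing adversarial optimization via control theory. arXiv:2610.12915, 2026.
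- Mao, X. Stochastic stabilization and destabilization. *Systems Control Lett.*, 23, 1994.
- Mescheder, L., Geiger, A., and Nowozin, S. Which training methods for GANs do actually converge? *ICML*, 2018.
- Montgomery, R. *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. AMS, 2002.
- Nagarajan, V. and Kolter, J. Z. Gradient descent GAN optimization is locally stable. *NeurIPS*, 2017.
- Nishimura, Y., Tanaka, K., Wakasa, Y., and Yamashita, Y. Stochastic asymptotic stabilizers for deterministic input-affine systems based on stochastic control Lyapunov functions. arXiv:1112.5808, 2011.
- Sontag, E. *Mathematical Control Theory*, 2nd ed. Springer, 1998.
- Sontag, E. and Sussmann, H. Remarks on continuous feedback. *IEEE CDC*, 1980.
- Wu, F. and Hu, S. Suppression and stabilisation of noise. *Internat. J. Control*, 82, 2009.
- Xu, K., Li, C., Zhu, J., and Zhang, B. Understanding and stabilizing GANs' training dynamics using control theory. *ICML*, 2020.
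- Zhang, J., Zhu, Q., and Lin, W. Neural stochastic control. *NeurIPS*, 2022.

## Appendix A: Lemmas on Lyapunov Functions

### A.1 The Local Function

**Lemma A.1.** Let $0<p<1$, $0<\lambda<\lambda_1$ and $C_0>0$. For $(y,s)\in\mathbb R^k\times\mathbb R^m$, write $N=(|y|^2+|s|^2)^{1/2}$. For every sufficiently large $\varrho$ there is a function $W(y,s)$, smooth off the origin and bounded above and below by positive multiples of $N^p$, with the following property. If $N\ne0$ and the vectors $a,b$ satisfy

$$|a|+|b|\le C_0N,\qquad \langle y,a\rangle\le-\lambda_1|y|^2+C_0|y||s|, \tag{6}$$

then

$$a\cdot\nabla_yW+b\cdot\nabla_sW+\frac{\varrho^2}2\sum_ls_l^2\,\partial_{s_l}^2W\le-p\lambda W. \tag{7}$$

*Proof.* For $0<\eta\le\delta\le1$, put

$$q_0=\sqrt{|y|^2+\eta^2N^2},\qquad q_l=\sqrt{s_l^2+\eta^2N^2},\qquad V=q_0+\delta\sum_{l=1}^mq_l,\qquad W=V^p.$$

Constants $c,C>0$ below do not depend on $\delta,\eta,\varrho$. We have $\eta N\le V\le|y|+C\delta N$.

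Let $\dot V$ be the derivative of $V$ in the direction $(a,b)$. From (6) and $|y|^2/q_0\ge|y|-\eta N$ we get $\dot V\le-\lambda_1|y|+C_0|s|+C\delta N$. Put $\beta=(\lambda_1-\lambda)/4$. Since $|y|\ge N-|s|$, we can fix $\delta$ so small that

$$\dot V+\lambda V\le-3\beta N+C|s|.$$

As a function of $s_l$, each $q_j$ has the form $(Ps_l^2+R)^{1/2}$ with $P,R\ge0$. One of $Ps_l^2$ and $R$ is at most $\eta^2N^2$. Therefore

$$s_l^2\,\partial_{s_l}^2q_j=\frac{Ps_l^2R}{q_j^3}\le\frac{\eta^2N^2}{q_j}\le\eta N.$$

Also $s_l\partial_{s_l}V\ge\delta s_l^2/q_l$, so $(s_l\partial_{s_l}V)^2\ge\delta^2(s_l^2-\eta^2N^2)$.

The left side of (7) minus the right side, divided by $pV^{p-1}$, equals

$$\dot V+\lambda V+\frac{\varrho^2}2\sum_l\Big[s_l^2\partial_{s_l}^2V-(1-p)\frac{(s_l\partial_{s_l}V)^2}V\Big].$$

This is at most

$$-3\beta N+\Big(C|s|-c\varrho^2\delta^2\frac{|s|^2}N\Big)+C\varrho^2\eta N.$$

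For large $\varrho$ the middle term is at most $\beta N$. Given $\varrho$, choose $\eta$ so that the last term is at most $\beta N$. ∎

### A.2 Smoothing a Minimum

Let $\Omega\subset\mathbb R^d$ be open. A *compact family* on $\Omega$ is a family of smooth functions $U_i$, indexed by a compact metric space, such that $U_i(x)$ and all its $x$-derivatives are jointly continuous in $(i,x)$. Write $\underline U=\min_iU_i$. This function is locally Lipschitz. Call $U_i$ *active at $x$* if $U_i(x)=\underline U(x)$.

**Lemma A.2.** Suppose that $\underline U$ is smooth outside a compact set $K_0\subset\Omega$. Let $E$ be closed in $\Omega$, and suppose that at each point of $E$ every active function is admissible. Then for each $\varepsilon>0$ there is a smooth function $U$ on $\Omega$ that is admissible on $E$, satisfies $|U-\underline U|\le\varepsilon$, and equals $\underline U$ outside a compact subset of $\Omega$.

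*Proof.* **Step 1: a uniform margin.** Choose a smooth $\zeta:\Omega\to[0,1]$ with compact support $Q$ and with $\zeta=1$ near $K_0$. There is $\gamma>0$ such that, if $x$ is within $\gamma$ of $E\cap Q$ and $U_i$ is active at $x$, then

$$f(x)\cdot\nabla U_i(x)\le-\gamma\qquad\text{or}\qquad\partial_l^2U_i(x)\le-4\gamma\ \text{ for some }l. \tag{8}$$

Otherwise a subsequence of counterexamples with $\gamma\to0$ would converge to an active, nonadmissible function at a point of $E\cap Q$.

At $x\notin K_0$, an active $U_i$ touches the smooth function $\underline U$ from above. Hence $\nabla\underline U=\nabla U_i$ and $\partial_l^2\underline U\le\partial_l^2U_i$ at $x$. So $\underline U$ is admissible on $E\setminus K_0$, and it satisfies (8) on $(E\cap Q)\setminus K_0$.

**Step 2: the interpolant.** Let $h>0$ be small. All $O(\cdot)$ bounds are uniform as $h\to0$. Put $v=\underline U+\gamma|\phi|^2$. Let $\bar v$ be the convolution of $v$, in $\theta$ only, with a smooth probability density supported in the ball of radius $h^3$.

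Let $\omega$ be a smooth probability density supported in $[-h^3,h^3]$, and set

$$\Lambda=\omega*(1-|\cdot|/h)_+,\qquad I=\omega*\mathbf 1_{(0,h)}.$$

The translates of $\Lambda$ by $h\mathbb Z$ sum to $1$, and so do those of $I$. Near $Q$ define

$$\tilde U(\theta,\phi)=\sum_{k\in h\mathbb Z^m}\bar v(\theta,k)\prod_{j=1}^m\Lambda(\phi_j-k_j)-\gamma|\phi|^2.$$

Only points $k$ with $\|k-\phi\|_\infty\le2h$ contribute, so $\tilde U-\underline U=O(h)$. Write $\pi_l(k)=\prod_{j\ne l}\Lambda(\phi_j-k_j)$, and define the differences

$$\Delta_lw(\theta,k)=\frac{w(\theta,k+he_l)-w(\theta,k)}h,\qquad \Delta_l^2w(\theta,k)=\frac{\Delta_lw(\theta,k)-\Delta_lw(\theta,k-he_l)}h.$$

Summation by parts gives

$$\partial_l\tilde U=\sum_k\Delta_l\bar v(\theta,k)\,I(\phi_l-k_l)\,\pi_l(k)-2\gamma\phi_l, \tag{9}$$

$$\partial_l^2\tilde U=h\sum_k\Delta_l^2\bar v(\theta,k)\,\omega(\phi_l-k_l)\,\pi_l(k)-2\gamma. \tag{10}$$

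Set $U=\zeta\tilde U+(1-\zeta)\underline U$. This function is smooth, is within $O(h)$ of $\underline U$, and equals $\underline U$ off $Q$. It remains to check admissibility at $x=(\theta,\phi)\in E\cap Q$ for small $h$.

**Step 3: points in the support of $1-\zeta$.** These points lie in a compact set near which $\underline U$ is smooth. There $\nabla\tilde U=\nabla\underline U+O(h)$, by (9) and the definition of $\tilde U$. If $\underline U$ satisfies the first alternative of (8), then $f\cdot\nabla U\le-\gamma+O(h)<0$.

If it satisfies the second, then $\Delta_l^2\bar v(\theta,k)\le-2\gamma+O(h)<0$ for every contributing $k$. By (10), $\partial_l^2\tilde U\le-2\gamma$. The terms of $\partial_l^2U$ that contain derivatives of $\zeta$ are $O(h)$. Thus $\partial_l^2U\le-2\gamma+O(h)<0$.

**Step 4: the remaining points.** Here $U=\tilde U$ near $x$. Suppose that $\partial_l^2\tilde U(x)\ge0$ for all $l$. We must show that $f(x)\cdot\nabla\tilde U(x)<0$.

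For each $l$, the sum in (10) is positive. So there is a lattice point $k$ with $\|\phi-k\|_\infty\le h^3$, and all nonzero terms of that sum share the positive factor $\omega(\phi_l-k_l)$. Moreover $\Lambda(\phi_j-k_j)\ge1-2h^2$ for all $j$. After the common factor is removed, the terms other than $k$ therefore have total weight $O(h^2)$. Since $\bar v$ is Lipschitz, $\Delta_l^2\bar v=O(1/h)$. It follows that $\Delta_l^2\bar v(\theta,k)\ge-O(h)$.

Take any $\theta'$ with $|\theta'-\theta|\le h^3$, and put $x'=(\theta',k)$. Since $\bar v(\theta,\cdot)-v(\theta',\cdot)=O(h^3)$, we obtain

$$\Delta_l^2\underline U(x')\ge-2\gamma-O(h)\qquad\text{for all }l. \tag{11}$$

Let $U_i$ be active at $x'$. It touches $\underline U$ from above, so $\Delta_l^2\underline U(x')\le\partial_l^2U_i(x')+O(h)$. With (11), this excludes the second alternative of (8). Hence

$$f(x')\cdot\nabla U_i(x')\le-\gamma. \tag{12}$$

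Touching from above also gives

$$\Delta_l\underline U(\theta',k)\le\partial_lU_i(x')+O(h),\qquad \Delta_l\underline U(\theta',k-he_l)\ge\partial_lU_i(x')-O(h).$$

By (11), the first of these differences is at least the second minus $O(h)$. So both equal $\partial_lU_i(x')+O(h)$. In (9), the points $k$ and $k-he_l$ carry total weight $1-O(h^2)$. Therefore

$$\nabla_\phi\tilde U(x)=\nabla_\phi U_i(x')+O(h).$$

For almost every $\theta'$, the Lipschitz function $\underline U(\cdot,k)$ is differentiable at $\theta'$, and its gradient is then $\nabla_\theta U_i(x')$. For these $\theta'$, (12) yields

$$F(x)\cdot\nabla_\theta\underline U(\theta',k)+H(x)\cdot\nabla_\phi\tilde U(x)\le-\gamma+O(h).$$

Average over $\theta'$ with the density that defines $\bar v$. The average of $\nabla_\theta\underline U(\theta',k)$ is $\nabla_\theta\bar v(\theta,k)=\nabla_\theta\tilde U(x)+O(h^2)$. Thus $f(x)\cdot\nabla\tilde U(x)\le-\gamma+O(h)<0$. ∎

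### A.3 Barriers from Steering Paths

**Lemma A.3.** Suppose that $\mathcal R$ contains a ball about $0$. Then $\mathcal R=\Theta\times\mathbb R^m$ for an open set $\Theta$, and every path that ends in $\mathcal R$ lies in $\mathcal R$.

*Proof.* The last claim follows by concatenating paths. Hence $\mathcal R$ is the set of states from which some path enters the given ball. This set is open, by continuous dependence on the initial state with the input fixed.

Let $(\theta,\phi')\in\mathcal R$ and let $\phi$ be arbitrary. Moving $\phi$ linearly to $\phi'$ in a very short time takes $(\theta,\phi)$ arbitrarily close to $(\theta,\phi')$, and so into $\mathcal R$. ∎

**Lemma A.4.** Let $O\subset\mathcal R$ be an open neighborhood of $0$, and let $Q\subset\mathcal R$ be compact. There is a smooth $V:\mathbb R^d\to[0,\infty)$ such that

1. $V\le1/8$ on $Q$;
2. $\{V\le1\}$ is a compact subset of $\mathcal R$;
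3. $V$ is admissible on $\{V\le1\}\setminus O$.

If every point of $Q$ has a path into $O$ of size at most $Z>0$, we can also arrange that $\{V\le1\}\subset\mathbb B_{C_mZ}$, where $C_m=402\sqrt m$.

*Proof.* Fix a smooth even function $\psi_1$ with $\psi_1(0)=0$ and $0\le\psi_1'\le1$ on $[0,\infty)$, such that $\psi_1'\ge1/2$ and $\psi_1''<0$ on $(1,\infty)$. Put $\psi(s)=\eta\psi_1(s/\eta)$. Then $\psi\ge0$, $|\psi'|\le1$, $\psi(s)\ge(|s|-\eta)/2$, and $\psi''(s)<0$ for $|s|>\eta$.

**One path.** For $\xi\in Q$, take a path $\bar x$ on $[0,T]$ from $\xi$ into $O$, of size at most $Z_\xi>0$. Let $\ell=50Z_\xi$, and let $L>0$ be a Lipschitz constant of $f$ on the unit neighborhood of the path. For $t\in[0,T]$, write $a=\theta-\bar\theta(t)$ and $b=\phi-\bar\phi(t)$, and define

$$U^\xi_t(x)=\int_t^T\Big(\frac{\|\bar u(s)\|_1}\ell+\frac1{50T}\Big)ds+Me^{-3Lt}|a|^2+\frac1\ell\sum_l\psi(b_l).$$

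We choose $M$ large, and then $\eta\le\ell$ small. Note that $U_0^\xi(\xi)\le1/25$.

If $U_t^\xi(x)\le3$, then $|a|^2\le3e^{3LT}/M$ and $|b_l|\le7\ell$. By Lemma A.3, for large $M$ the set $\bigcup_t\{U_t^\xi\le3\}$ is a compact subset of $\mathcal R$. For large $M$ it also lies in $\mathbb B_{C_mZ_\xi}$, because $|x|\le Z_\xi+\ell+7\sqrt m\,\ell$ on it.

We claim that $U_t^\xi$ is admissible at $x$ whenever

$$x\notin O\qquad\text{and}\qquad U_t^\xi(x)=\min_sU_s^\xi(x)\le3.$$

If some $|b_l|>\eta$, then $\partial_l^2U_t^\xi(x)<0$. Otherwise $|b|\le\sqrt m\,\eta$, so our choice of $M$ and $\eta$ makes $x$ as close to $\bar x(t)$ as we wish. Since $\bar x(T)\in O$ and $x\notin O$, we have $t<T$. Minimality then gives $\partial_t^+U_t^\xi(x)\ge0$ for the right derivative in $t$. On the other hand,

$$\begin{aligned}\partial_t^+U_t^\xi+f\cdot\nabla U_t^\xi={}&-\frac{\|\bar u\|_1}\ell-\frac1{50T}+Me^{-3Lt}\big(-3L|a|^2+2a\cdot(F(x)-F(\bar x))\big)\\&+\frac1\ell\sum_l\psi'(b_l)\big(H_l(x)-H_l(\bar x)-\bar u_l\big)\\\le{}&-\frac1{50T}+ML|b|^2+\frac{\sqrt m\,L}\ell(|a|+|b|).\end{aligned}$$

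Here we used $2L|a|(|a|+|b|)\le3L|a|^2+L|b|^2$. The last line is negative when $M$ is large and then $\eta$ is small. Hence $f\cdot\nabla U_t^\xi<0$, which proves the claim.

**Many paths.** Finitely many of the open sets $\{U_0^\xi<1/16\}$ cover $Q$. The corresponding functions $U_t^\xi$, together with the constant $3$, form a compact family. Its minimum $\underline U$ is nonnegative, is below $1/16$ on $Q$, and equals $3$ outside a compact subset of $\mathcal R$.

By the claim, Lemma A.2 applies with $\Omega=\mathbb R^d$, $E=\{\underline U\le2\}\setminus O$ and $\varepsilon=1/32$. Let $V$ be the resulting function plus $1/32$. Then $\underline U\le V\le\underline U+1/16$, and properties 1–3 follow. For the last statement, take $Z_\xi=Z$ for all $\xi$. ∎

### A.4 From a Lyapunov Function to Convergence

The next lemma is standard. We include its proof because the coefficients may be singular at the origin.

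**Lemma A.5.** Let $\mathcal R$ be open. Let $U:\mathcal R\to[0,\infty)$ be continuous, zero exactly at $0$, and smooth elsewhere, with compact sublevel sets. Suppose that on $\mathcal R\setminus\{0\}$ the coefficient $\sigma$ in (2) is locally Lipschitz and $\mathcal LU<0$, where $\mathcal L$ is the operator of (2). Then the origin is asymptotically stable on $\mathcal R$, and solutions stay in $\mathcal R$.

*Proof.* Let $T_*$ be the lifetime of the solution in $\mathcal R\setminus\{0\}$. For $t<T_*$, Itô's formula gives

$$U(X(t))+\int_0^t|\mathcal LU|(X(s))\,ds=U(x)+M_t,$$

where $M$ is a continuous local martingale. It is bounded below, so it converges a.s. as $t\uparrow T_*$. Both terms on the left therefore have finite limits.

If the limit of $U(X(t))$ were positive, the solution would stay in a compact subset of $\mathcal R\setminus\{0\}$. Then $T_*=\infty$ and the integral would diverge. So $X(t)\to0$ as $t\uparrow T_*$. If $T_*<\infty$, the stochastic integral in (2) converges at $T_*$, and setting $X=0$ afterwards gives a solution for all time.

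Finally, the maximal inequality gives $\mathbb P(\sup_tU(X(t))\ge c)\le U(x)/c$ for each $c>0$. This proves stability. ∎

## Appendix B: Proof of Theorem 5.1

**Part (a).** Let $x\in\mathcal O$ and $r>0$. Some sample curve from $x$ satisfies $|X(T)|<r$ at a time $T>0$. Approximate its $\phi$ component uniformly on $[0,T]$ by smooth curves with the same initial value. By Gronwall's inequality, the corresponding solutions of $\dot\theta=F$ converge uniformly to its $\theta$ component. So some path from $x$ ends in $\mathbb B_r$, and $x\in\mathcal R$.

Let $\nu$ be uncontrollable, with row vector $v$. Choose a real unit vector $\theta_0$ with $v\theta_0\ne0$. By Definition 4.2, there is $\alpha$ such that, for all small $\epsilon>0$, some sample curve from $(\epsilon\theta_0,0)$ satisfies $|X(t)|\le\alpha\epsilon e^{-\lambda t}$ for all $t$. Along this curve, $\frac d{dt}(v\theta)=\nu\,v\theta+o(\epsilon)$ uniformly in $t$. For fixed $T$, integrate, divide by $\epsilon$, and let $\epsilon\to0$. This gives

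$$e^{T\operatorname{Re}\nu}\,|v\theta_0|\le\alpha|v|e^{-\lambda T}.$$

Since $T$ is arbitrary, $\operatorname{Re}\nu\le-\lambda$. Thus $\lambda\le\lambda_*$.

**Part (b), Step 1: near the origin.** Choose $\lambda<\lambda_1<\lambda_2<\lambda_*$. The pole-shifting theorem (Sontag, 1998, Chapter 5) says that feedback can place all eigenvalues other than the uncontrollable ones arbitrarily. So there is $K$ for which all eigenvalues of $A_1+A_2K$ have real part below $-\lambda_2$. The Lyapunov equation then gives an invertible matrix $S$ with

$$\langle y,S(A_1+A_2K)S^{-1}y\rangle\le-\lambda_2|y|^2\qquad\text{for all }y.$$

Use the coordinates $y=S\theta$ and $s=\phi-K\theta$, in which $\partial_l=\partial_{s_l}$. Since $f$ is differentiable at $0$, the drifts $a=SF$ and $b=H-KF$ satisfy (6) on a closed ball $\overline{\mathbb B}_{r_1}$. Lemma A.1 gives $\varrho$ and a function $W$, comparable to $|x|^p$, such that

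$$f\cdot\nabla W+\frac{\varrho^2}2\sum_ls_l^2\,\partial_l^2W\le-p\lambda W\qquad\text{on }\overline{\mathbb B}_{r_1}\setminus\{0\}. \tag{13}$$

In particular $W$ is admissible there. If $f$ is linear, (13) holds on all of $\mathbb R^d\setminus\{0\}$.

The system $\dot\theta=F(\theta,K\theta+s)$, $\dot s=-s$ has a stable linearization, and its solutions are paths. So, after decreasing $r_1$, we have $\overline{\mathbb B}_{r_1}\subset\mathcal R$. By Lemma A.3, $\mathcal R$ is open.

**Step 2: an admissible function on $\mathcal R\setminus\{0\}$.** Put $O_1=\mathbb B_{r_1}$. Let $U_0$ be a positive multiple of $W$ with $U_0>5$ on $\partial O_1$. Choose $O_0=\mathbb B_{r_0}$, with $r_0<r_1$, so that $U_0\le3/2$ on $\overline O_0$.

For $j=1,2,\dots$, let $V_j$ be given by Lemma A.4 with $O=O_{j-1}$ and $Q=\overline O_j$. Choose an open set $O_{j+1}$, with compact closure in $\mathcal R$, that contains $\{V_j\le1\}$ and the $j$-th member of a fixed compact exhaustion of $\mathcal R$. Put $U_j=2^j(1+4V_j)$. Then for all $j\ge0$,

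$$U_j\le\tfrac32\cdot2^j\ \text{ on }\overline O_j,\qquad U_j>5\cdot2^j\ \text{ on }\partial O_{j+1},\qquad U_{j+1}\ge2^{j+1}\ \text{ everywhere}. \tag{14}$$

On the shell $\overline O_{j+1}\setminus O_j$, set $\underline U=\min(U_j,U_{j+1})$. By (14), $\underline U\le3\cdot2^j$ there. Every active function is therefore admissible, by property 3 of Lemma A.4 or, for $U_0$, by (13).

Again by (14), $U_j<U_{j+1}$ on $\partial O_j$, and $U_{j+1}<U_j$ on $\partial O_{j+1}$. So within the shell the two functions agree only on a compact subset of $O_{j+1}\setminus\overline O_j$. Apply Lemma A.2 on this open set, with $E=\Omega$ and with $\varepsilon$ equal to half the minimum of $\underline U$ on the shell.

Near $\partial O_j$, the functions obtained on the two adjacent shells both equal $U_j$. Together with $U_0$ on $O_0$, they define a continuous function $U$ on $\mathcal R$. It is positive, smooth and admissible off the origin. On the $j$-th shell, $j\ge1$, we have $U\ge2^{j-1}$. Hence its sublevel sets are compact.

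**Step 3: the controller.** At each $x\in\mathcal R\setminus\{0\}$, consider the vectors $a\in(0,\infty)^m$ with

$$f\cdot\nabla U+\tfrac12\sum_la_l\,\partial_l^2U<0. \tag{15}$$

By admissibility they form a nonempty convex set, and each of them also works at nearby points. A partition of unity gives smooth positive functions $a_l(x)$ that satisfy (15) on $\mathcal R\setminus\{0\}$.

Choose smooth functions $\chi,\tilde\chi$ with $\chi^2+\tilde\chi^2=1$, where $\chi$ is supported in $O_0$ and equals $1$ near a closed ball $\overline{\mathbb B}_r$. Use (3) with $g_l=\tilde\chi\sqrt{a_l}$. These coefficients are smooth on $\mathcal R$ and vanish at $0$.

The variance in coordinate $l$ is $\chi^2\varrho^2s_l^2+\tilde\chi^2a_l$. Since $U$ is a multiple of $W$ on $O_0$, (13) and (15) give $\mathcal LU<0$ off the origin. By Lemma A.5, solutions exist for all time, stay in $\mathcal R$, and tend to $0$ a.s. They are unique because the coefficients are locally Lipschitz.

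**Step 4: the rate.** By (13), the process $e^{p\lambda t}W(X(t))$, started in $\overline{\mathbb B}_r$ and stopped on leaving that ball, is a nonnegative supermartingale. It is therefore a.s. bounded. For any $x\in\mathcal R$, almost every solution stays in $\mathbb B_r$ from some integer time onward. Applying the preceding observation at each integer time gives $\sup_te^{\lambda t}|X(t)|<\infty$ a.s.

Finally, let $\alpha\ge1$ and $0<\alpha|x|\le r$. Let $T$ be the first time at which $e^{\lambda t}|X(t)|=\alpha|x|$. The solution stays in $\overline{\mathbb B}_r$ until $T$. Optional stopping and Fatou's lemma give

$$c\,(\alpha|x|)^p\,\mathbb P(T<\infty)\le W(x)\le C|x|^p.$$

This proves (4), and with it exponential stability. ∎

## Appendix C: Proof of Theorem 5.3

By Assumption 5.2, $\mathcal R$ contains a closed ball $\overline{\mathbb B}_{r_1}$. So $\mathcal R$ is open, by Lemma A.3.

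For $j=0,-1,-2,\dots$, choose $r_j\le r_{j+1}/2$ so small that each point of $\overline{\mathbb B}_{r_j}$ has paths of size at most $r_{j+1}/C_m$ into every ball about $0$. Put $O_j=\mathbb B_{r_j}$ for $j\le1$. For $j\le0$, Lemma A.4 with $O=O_{j-1}$ and $Q=\overline O_j$ gives $V_j$ with $\{V_j\le1\}\subset O_{j+1}$. For $j\ge1$, define $V_j$ and $O_{j+1}$ as in Step 2 of Appendix B.

Put $U_j=2^j(1+4V_j)$ for all $j\in\mathbb Z$. Then (14) holds for every $j$. The same gluing gives a smooth admissible function $U$ on $\mathcal R\setminus\{0\}$, with $2^{j-1}\le U\le2^{j+3}$ on the $j$-th shell. Hence $U$ extends continuously by $U(0)=0$ and has compact sublevel sets.

Choose $a_l$ as in (15), and set $g_l=\sqrt{a_l}$ off the origin and $g_l(0)=0$. Lemma A.5 completes the proof. ∎

## Appendix D: Proofs for Section 6

**Proof of Corollary 6.1.** Since $D_{\phi^*}\equiv0$, the function $L_G(\cdot,\phi^*)$ is constant, and $\nabla_\phi L_G(\theta,\phi^*)=h_3'(0)\mu(\theta)$. Thus

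$$F(\theta,\phi^*)=0,\qquad\partial_\phi F(\theta,\phi^*)=h_3'(0)J(\theta)^\top.$$

Also $H(\theta^*,\phi^*)=(h_1'(0)+h_2'(0))\mu(\theta^*)=0$. After translating the equilibrium to the origin, $A_1=0$ and $A_2=h_3'(0)J(\theta^*)^\top$. So $\lambda_*=+\infty$ if $J(\theta^*)$ is injective, and $\lambda_*=0$ otherwise. Theorem 5.1 gives the first two claims.

Now join $\theta$ to $\theta^*$ by a smooth curve $\gamma$ on $[0,1]$ along which $J$ is injective. Put $w=J(J^\top J)^{-1}\dot\gamma$, with $J$ evaluated on $\gamma$, so that $\dot\gamma=J(\gamma)^\top w$. Take

$$\phi(t)=\phi^*+\epsilon\,w(\epsilon t)/h_3'(0),\qquad0\le t\le1/\epsilon.$$

In the slow time $\epsilon t$, the generator obeys $\theta'=J(\theta)^\top w+O(\epsilon)$. By Gronwall's inequality, the endpoint of this path tends to $(\theta^*,\phi^*)$ as $\epsilon\to0$. It therefore lies in $\mathcal R$ for small $\epsilon$. Lemma A.3 gives $\{\theta\}\times\mathbb R^m\subset\mathcal R$. ∎

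**Proof of Theorem 6.2.** The coefficients are locally Lipschitz with linear growth, so there is a unique global solution. Put $y=e(\theta)$ and $s=\phi-\tau e(\theta)$. Then

$$dy=a\,dt,\qquad ds_l=b_l\,dt+\varrho s_l\,dB_l,\qquad\text{where }a=-JJ^\top(\tau y+s),\quad b=y-\tau a.$$

Since $J$ is bounded and $|J^\top y|^2\ge\kappa|y|^2$, condition (6) holds everywhere with $\lambda_1=\tau\kappa$. Points with $(y,s)=0$ are rest points of the controlled system.

By Lemma A.1 with $p=1/2$, for large $\varrho$ the process $e^{\lambda t/2}W(y(t),s(t))$ is a nonnegative supermartingale. Hence $|e(\theta(t))|+|\phi(t)|=O(e^{-\lambda t})$ a.s. Because $\dot\theta=J^\top\phi$, the generator converges at the same rate to some $\theta_\infty$ with $e(\theta_\infty)=0$.

Both $L_D(\theta_\infty,\cdot)=\langle\cdot,e(\theta_\infty)\rangle$ and $L_G(\cdot,0)$ vanish identically. So $(\theta_\infty,0)$ is a Nash equilibrium. ∎
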